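# Estimation of low rank density matrices from Pauli basis measurements: the rate $(5/2)^n/N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be an unknown density matrix of rank at most $r$ of a system of $n$ qubits. In the standard tomography experiment, $N$ copies of the system are divided equally among the $3^n$ Pauli bases. The optimal mean squared Hilbert–Schmidt error is known to lie between $r2^n/N$ and $r3^n/N$, up to logarithmic factors, and its position in this range has been an open problem. It is shown that, for $r\ge 2$ and all large $N$, the minimax risk over states whose nonzero eigenvalues are bounded away from zero lies between
$$
c\,r\,\frac{(5/2)^n}{N}\qquad\text{and}\qquad e^{Cr\log^2(2+n/r)}\,\frac{(5/2)^n}{N}.
$$
Thus it equals $(5/2)^{n+o(n)}/N$ whenever $2\le r=o(n)$, and the same is true for every Schatten norm. The lower bound holds for any nonadaptive allocation of the copies to Pauli bases. The upper bound is attained by an estimator computable in time polynomial in the dimension. It is based on an inversion formula that is exact on a tangent space of the set of low rank matrices and has exponentially smaller worst case variance than the usual one.

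## 1. Introduction

Fix a number $n$ of qubits and put $d=2^n$. We write $\mathbb M_d$ for the complex $d\times d$ matrices and $\mathbb H_d$ for the Hermitian ones. The states of the system form the set
$$
\mathcal S_d:=\{\rho\in\mathbb H_d:\ \rho\succcurlyeq0,\ \operatorname{tr}\rho=1\},
$$
and $\mathcal S_{r,d}$ denotes the states of rank at most $r$. The Pauli matrices are
$$
\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_2=\begin{pmatrix}0&-i\\ i&0\end{pmatrix},\qquad
\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

A *setting* $b\in\{1,2,3\}^n$ assigns a Pauli matrix to each qubit. Measuring one copy of $\rho$ in this setting produces a vector of signs $o\in\{-1,1\}^n$ with probability
$$
\operatorname{tr}\Bigl(\rho\,\bigotimes_{i=1}^n\frac{I+o_i\sigma_{b_i}}2\Bigr). \tag{1.1}
$$
In the *standard design*, used for instance in ion trap experiments [10], every setting is applied to $M$ independent copies, so that $N=M3^n$. All $n$ signs are recorded, unlike in the trace regression model with Pauli observables, where a copy yields a single sign. The problem is to estimate $\rho\in\mathcal S_{r,d}$ from these data.

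For the squared Hilbert–Schmidt error, and up to logarithmic factors, the rate $r4^n/N$ was obtained in [3] by rank penalization. Butucea, Guţă and Kypraios [5] improved it to $r3^n/N$ by spectral thresholding. The rate $r2^n/N$ was claimed in the first version of their paper and withdrawn in a corrigendum. They also derived the asymptotic lower bound $2r(d-r)/N$ from the Fisher information of the model (see also [1]). Mai and Alquier [13] obtained the rate $r3^n/N$ for a pseudo-Bayesian estimator. They pointed out the gap between $2^n$ and $3^n$ and named the minimax lower bound as the main remaining theoretical question. The factor $3^n$ appears again in the bounds for projected least squares [9].

Sharp results are available for several neighboring problems. Without a rank constraint, the trace norm sample complexity of Pauli basis measurements is $10^n/\varepsilon^2$ up to polynomial factors in $n$ [19, 2]. For general measurements on a bounded number of copies at a time, the dependence on the rank is determined in [14]. For pure states, Grewal, Gupta, He, Sen and Singhal [8] recently reached the rate $2^n/N$, up to logarithmic factors, with a nonuniform nonadaptive allocation of the settings.

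Our goal is to determine the rate for $r\ge2$ in the local form in which the lower bound of [5] was proved, that is, for large $N$ and for states whose nonzero eigenvalues stay away from zero. We show that *the base of the exponential is $5/2$* for all ranks $2\le r=o(n)$, so neither of the known bounds is sharp. Our lower bound applies a fortiori to the whole class $\mathcal S_{r,d}$. It rules out the rate $r2^n/N$ and shows that the result of [8] does not extend to rank two. Our upper bound gives the optimal rate when the nonzero eigenvalues exceed $n3^n/\sqrt N$. We do not determine the worst case risk over states with smaller nonzero eigenvalues.

The main step is Theorem 4, a linear inversion formula that is exact on a prescribed tangent space. Reducing variance by a choice of inversion formula is a known idea [7, 6], but there the formula remains unbiased on all matrices. We proceed one qubit at a time, and a recursion over conditional states also underlies [8]. The next qubit is selected by a conditioning argument of the kind used in [16, 4, 15], with a log-determinant potential as in [12] in place of the entropy.

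In what follows, $|\cdot|$ is the Euclidean norm and $P_L$ is the orthogonal projection onto a subspace $L$. The letters $c,C,C_0$ denote positive numerical constants, and $A\lesssim B$ stands for $A\le CB$.

## 2. Preliminaries

### 2.1 Schatten norms and projection onto the states

For $p\in[1,\infty]$, let $\|A\|_p$ be the $\ell_p$-norm of the singular values of $A$. The cases $p=1,2,\infty$ give the trace, Hilbert–Schmidt and operator norms. For $Z\in\mathbb H_d$, let $\pi(Z)$ be the point of $\mathcal S_d$ nearest to $Z$ in the Hilbert–Schmidt norm. We use the following result of Xia and Koltchinskii [18].

**Proposition 1.** *For all $Z\in\mathbb H_d$, $\rho\in\mathcal S_{r,d}$ and $p\in[1,\infty]$,*
$$
\|\pi(Z)-\rho\|_p\le 2^{3/p+1}r^{1/p}\|Z-\rho\|_\infty .
$$

### 2.2 Linear inversion

Let $\Sigma:=\{1,2,3\}\times\{-1,1\}$. For $s=(b,o)\in\Sigma$, let $e_s\in\mathbb C^2$ be a unit vector with $\sigma_be_s=oe_s$, and put
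$$
D_s:=3e_se_s^*-I=\tfrac12(I+3o\sigma_b).
$$
For $s\in\Sigma^m$, define $e_s$ and $D_s$ as the corresponding tensor products. For $\Delta\in\mathbb M_{2^m}$, set
$$
p_\Delta(s):=3^{-m}e_s^*\Delta e_s,\qquad s\in\Sigma^m.
$$
If $\omega$ is a state, then $p_\omega$ is the joint law of a uniformly random setting and its outcome (1.1). The usual inversion formula is
$$
\sum_{s\in\Sigma^m}p_\Delta(s)D_s=\Delta. \tag{2.1}
$$
For $m=1$ it is checked on $I,\sigma_1,\sigma_2,\sigma_3$, and the general case follows by taking tensor products.

We will often single out one qubit and write it as the first tensor factor. For $s\in\Sigma$, put $\Delta_s:=(e_s^*\otimes I)\Delta(e_s\otimes I)$. Then
$$
p_\Delta(s,t)=\tfrac13\,p_{\Delta_s}(t),\qquad t\in\Sigma^{m-1}. \tag{2.2}
$$
In particular, under $p_\omega$ the law of $s$ is $p_{\omega'}$, where $\omega'$ is the reduced state of that qubit. The conditional law of $t$ is the one associated with the state $\omega_s/\operatorname{tr}\omega_s$.

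The next two bounds are standard (see [9, 11]), and we include the short proof.

**Lemma 1.** *For all $\omega\in\mathcal S_{2^m}$ and $O\in\mathbb M_{2^m}$,*
$$
\sum_s p_\omega(s)D_s^2\preccurlyeq 3^mI,\qquad \sum_s p_\omega(s)\,|\operatorname{tr}(D_sO)|^2\le 2^m\|O\|_2^2 .
$$

*Proof.* Let $m=1$ and write $\omega=(I+w\cdot\sigma)/2$ with $|w|\le1$, and $O=a_0I+a\cdot\sigma$. The first sum equals $(5I+w\cdot\sigma)/2\preccurlyeq3I$. The second equals
$$
|a_0|^2+3|a|^2+2\operatorname{Re}(\bar a_0\,a\cdot w)\le4(|a_0|^2+|a|^2)=2\|O\|_2^2.
$$
For $m>1$, condition on the first coordinate and use induction. This gives the first bound at once. For the second, write $O=\sum_jO_j\otimes F_j$ with Hilbert–Schmidt orthonormal matrices $F_j$. Given the first coordinate $s$, the conditional second moment is at most $2^{m-1}\sum_j|\operatorname{tr}(D_sO_j)|^2$. It remains to apply the case $m=1$ to each $O_j$. ∎

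We record each setting together with its outcome as an element $S_j\in\Sigma^n$. A sample $S_1,\dots,S_{N'}$ is called *balanced* if it uses all settings equally often. In this case, for any function $f$ on $\Sigma^n$,
$$
\frac1{N'}\sum_{j=1}^{N'}\mathbb E_\rho f(S_j)=\sum_sp_\rho(s)f(s). \tag{2.3}
$$

**Lemma 2.** *For a balanced sample, the matrix $\hat Z:=\frac1{N'}\sum_jD_{S_j}$ satisfies*
$$
\mathbb E_\rho\|\hat Z-\rho\|_\infty^4\lesssim (n3^n/N')^2 .
$$

*Proof.* By the matrix Bernstein inequality [17], independent centered matrices $V_j\in\mathbb H_d$ with $\|V_j\|_\infty\le U$ and $\|\sum_j\mathbb EV_j^2\|_\infty\le\varsigma^2$ satisfy
$$
\mathbb P\Bigl\{\Bigl\|\sum_jV_j\Bigr\|_\infty\ge x\Bigr\}\le2d\exp\Bigl(-\frac{x^2}{2\varsigma^2+2Ux/3}\Bigr).
$$
Take $V_j=D_{S_j}-\mathbb E_\rho D_{S_j}$. By (2.1), (2.3) and Lemma 1, we have $\mathbb E_\rho\hat Z=\rho$, and we may use $U=2^{n+1}$ and $\varsigma^2=3^nN'$. Integrating the tail bounds the fourth moment by a constant times $(n3^n/N')^2+(n2^n/N')^4$. Since $N'\ge3^n$, the first term dominates. ∎

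### 2.3 The minimax risk

For $\lambda>0$, let $\mathcal S_{r,d}(\lambda)$ be the set of states in $\mathcal S_{r,d}$ whose nonzero eigenvalues are all at least $\lambda$. The union of these classes is $\mathcal S_{r,d}$. Define
$$
\mathcal R_p(N,r,\lambda):=\inf_{\hat\rho}\ \sup_{\rho\in\mathcal S_{r,d}(\lambda)}\mathbb E_\rho\|\hat\rho-\rho\|_p^2 ,
$$
where the infimum is over all estimators. The design is the standard one unless stated otherwise.

Proposition 1 and Lemma 2 recover the known bound
$$
\sup_{\rho\in\mathcal S_{r,d}}\mathbb E_\rho\|\pi(\hat Z)-\rho\|_p^2\lesssim r^{2/p}\,\frac{n3^n}N . \tag{2.4}
$$
The factor $3^n$ reflects the actual variance of $\hat Z$. If $\rho=vv^*$ with a product vector $v$, then $\sum_sp_\rho(s)|D_sv|^2=3^n$.

## 3. Main Results

Denote
$$
K_{n,r}:=\exp\{Cr\log^2(2+n/r)\},
$$
where $C$ is a sufficiently large numerical constant. For bounded $r$ this factor is $n^{O(\log n)}$, and it is $e^{o(n)}$ whenever $r=o(n)$.

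**Theorem 1.** *Consider the standard design with $M\ge2$, and let $1\le r\le d$. There is an estimator $\tilde\rho$ with values in $\mathcal S_d$, depending only on the data and on $r$, such that for all $p\in[1,\infty]$ and $\lambda>0$,*
$$
\sup_{\rho\in\mathcal S_{r,d}(\lambda)}\mathbb E_\rho\|\tilde\rho-\rho\|_p^2\le K_{n,r}\,\frac{(5/2)^n}N\Bigl(1+\frac{n^29^n}{\lambda^2N}\Bigr).
$$

The corresponding lower bound does not require equal allocation of the copies.

**Theorem 2.** *Let $2\le r\le d$, $\lambda\le1/(64r)$ and $N\ge19^nr^3$. For any $N$ settings fixed in advance and all $p\in[1,\infty]$,*
$$
\mathcal R_p(N,r,\lambda)\ge c\,r^{\min(2/p,\,1)}\,\frac{(5/2)^n}N .
$$

Since $n^29^n\le19^n$, these two results immediately give the following.

**Theorem 3.** *Consider the standard design. Let $2\le r\le d$, $\lambda\le1/(64r)$ and $N\ge19^nr/\lambda^2$. Then, for all $p\in[1,\infty]$,*
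$$
c\,\frac{(5/2)^n}N\le\mathcal R_p(N,r,\lambda)\le2K_{n,r}\,\frac{(5/2)^n}N .
$$
*In particular, $\mathcal R_p(N,r,\lambda)=(5/2)^{n+o(n)}/N$ if $r=o(n)$.*

**Remark 1.** The estimator does not use $\lambda$. Hence, for *every* $\rho\in\mathcal S_{r,d}$,
$$
\limsup_{N\to\infty}N\,\mathbb E_\rho\|\tilde\rho-\rho\|_p^2\le K_{n,r}(5/2)^n.
$$

**Remark 2.** Theorem 2 is also sharp for the largest ranks. Since $\|D_s\|_2^2=5^n$, we have $\mathbb E_\rho\|\hat Z-\rho\|_2^2\le d\,(5/2)^n/N$. For $p=2$, this matches the lower bound up to a constant when $r$ is proportional to $d$.

The estimator is built from the following deterministic result. For a subspace $L\subset\mathbb C^d$, let
$$
\mathcal T(L):=\{\Delta\in\mathbb M_d:\ P_{L^\perp}\Delta P_{L^\perp}=0\}.
$$
This is the tangent space to the matrices of rank $\dim L$ at any state with range $L$.

**Theorem 4.** *Let $r\ge1$ and $a:=\exp\{C_0r\log^2(2+n/r)\}(5/2)^n$. For every subspace $L\subset\mathbb C^d$ of dimension at most $r$ and every $v\in\mathbb C^d$, there is a function $g=g_{L,v}:\Sigma^n\to\mathbb C^d$ such that*
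$$
\sum_sp_\Delta(s)\,g(s)=\Delta v\quad\text{for all }\Delta\in\mathcal T(L), \tag{3.1}
$$
$$
\sum_sp_\omega(s)\,|g(s)|^2\le a|v|^2\quad\text{for all }\omega\in\mathcal S_d. \tag{3.2}
$$

The usual choice $g(s)=D_sv$ satisfies (3.1) for all $\Delta$, but it has $3^n$ in place of $a$. Theorem 4 is proved in Section 4. We now use it to define $\tilde\rho$ as a one-step improvement of linear inversion.

Split the data into two balanced samples with $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$ copies per setting. Each has size at least $N/3$. Compute $\hat Z$ from the first sample. Let $v_1,\dots,v_r$ be orthonormal eigenvectors for its $r$ largest eigenvalues, let $L$ be their span, and put $P=P_L$. Let $\hat g_k$ be the average of $g_{L,v_k}$ over the second sample. Define
$$
W:=\sum_{k=1}^r\hat g_kv_k^*,\qquad
\tilde Z:=(I-P/2)W+W^*(I-P/2),\qquad
\tilde\rho:=\pi(\tilde Z).
$$

*Proof of Theorem 1.* Let $\rho\in\mathcal S_{r,d}(\lambda)$ and $\nu:=\|\hat Z-\rho\|_\infty$. By Weyl's inequality, the eigenvalues of $\hat Z$ other than the $r$ largest lie in $[-\nu,\nu]$. Therefore $\|(I-P)\rho\|_\infty\le2\nu$. If $\rho=\sum_k\lambda_k\phi_k\phi_k^*$ is the spectral decomposition, with $\lambda_k\ge\lambda$, it follows that $\lambda_k|(I-P)\phi_k|\le2\nu$. The matrix $X:=(I-P)\rho(I-P)\succcurlyeq0$ thus satisfies
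$$
\operatorname{tr}X=\sum_k\lambda_k|(I-P)\phi_k|^2\le\frac{4r\nu^2}\lambda. \tag{3.3}
$$

Condition on the first sample. We have $\rho-X\in\mathcal T(L)$ and $Xv_k=0$. By (2.3) and (3.1), the conditional mean of $\hat g_k$ is
$$
\rho v_k+\sum_sp_X(s)g_{L,v_k}(s).
$$
By Jensen's inequality and (3.2) for the state $X/\operatorname{tr}X$, the last sum has norm at most $\sqrt a\operatorname{tr}X$. By independence and (3.2) for the state $\rho$, the conditional variance of $\hat g_k$ is at most $3a/N$. Summing over $k$ and removing the conditioning gives
$$
\mathbb E_\rho\|W-\rho P\|_2^2\le ra\Bigl(\frac3N+\mathbb E_\rho(\operatorname{tr}X)^2\Bigr). \tag{3.4}
$$

Substituting $\rho P$ for $W$ in the definition of $\tilde Z$ produces $\rho-X$. Hence
$$
\|\tilde Z-\rho\|_\infty\le2\|W-\rho P\|_2+\operatorname{tr}X.
$$
Together with Proposition 1, Lemma 2, (3.3) and (3.4), this yields
$$
\mathbb E_\rho\|\tilde\rho-\rho\|_p^2\lesssim r^5\,\frac aN\Bigl(1+\frac{n^29^n}{\lambda^2N}\Bigr).
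$$
The numerical constant and the factor $r^5$ are absorbed into $K_{n,r}$. ∎

We turn to the lower bound, which uses Assouad's method. The idea is simplest for $r=2$. Perturb the basis vector indexed by $0\in\{0,1\}^n$ in the direction indexed by $x$. To first order, only a fraction $(2/3)^{|x|}$ of the settings detect this, where $|x|$ is the number of ones in $x$. The reciprocals of these fractions sum to $(5/2)^n$. A second, fixed component of the state makes every outcome probability positive, so that the second order terms are negligible. For larger ranks we also use perturbations by Pauli matrices of high weight, as in [2].

*Proof of Theorem 2.* Let $k:=\lfloor\log_2(r-1)\rfloor$, $q:=2^k$ and $\ell:=n-k$. Then $q+1\le r\le2q$ and $\ell\ge1$. Let $f_x$, $x\in\{0,1\}^\ell$, be the standard basis of $\mathbb C^{2^\ell}$.

Consider pairs $\alpha=(B,x)$, where $x\ne0$ and $B$ is a tensor product of $k$ matrices from $\{I,\sigma_1,\sigma_2,\sigma_3\}$. Let $|B|$ be the number of factors of $B$ different from $I$. Define
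$$
\gamma_\alpha:=3^{|B|}(3/2)^{|x|},\qquad
\tau_\alpha^2:=\frac{\gamma_\alpha}{144N},\qquad
t^2:=\sum_\alpha\tau_\alpha^2=\frac{10^k\bigl((5/2)^\ell-1\bigr)}{144N}.
$$
Since $N\ge19^n8^k\ge150^k(75/4)^\ell$, we have $t^2\le15^{-k}(15/2)^{-\ell}/144$. Consequently, for all $\alpha$,
$$
t\sqrt q\le\frac{2^{-\ell/2}}{12},\qquad 5^nt^2\le\frac1{\gamma_\alpha}. \tag{3.5}
$$

The $d\times q$ matrices $U_0:=I\otimes f_0$ and $U_\alpha:=B\otimes f_x$ have orthonormal columns. They are mutually orthogonal in the Hilbert–Schmidt inner product, and $U_\alpha^*U_0=0$. Let $\xi\in\mathbb C^2$ be a unit vector with
$$
\xi\xi^*=\tfrac12\Bigl(I+\frac{\sigma_1+\sigma_2+\sigma_3}{\sqrt3}\Bigr),
$$
and let $\chi:=\xi^{\otimes n}$. For a vector of signs $\theta=(\theta_\alpha)$, put
$$
V_\theta:=U_0+\sum_\alpha\theta_\alpha\tau_\alpha U_\alpha,\qquad
\rho_\theta:=\frac{V_\theta V_\theta^*}{2q(1+t^2)}+\frac12\chi\chi^*.
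$$
Then $\rho_\theta\in\mathcal S_{r,d}$ and $\|V_\theta-U_0\|_\infty\le t\sqrt q$. We have $|U_0^*\chi|^2=((1+3^{-1/2})/2)^\ell\le(8/9)^2$, so the smallest singular value of the matrix $[U_0,\chi]$ is at least $1/3$. By (3.5), that of $[V_\theta,\chi]$ is at least $1/4$. The nonzero eigenvalues of $\rho_\theta$ are therefore at least $1/(64q)$, and $\rho_\theta\in\mathcal S_{r,d}(\lambda)$.

Next, let $\theta$ and $\theta'$ differ only in coordinate $\alpha=(B,x)$. For $s\in\Sigma^n$, write $e_s=e'\otimes e''$ according to the split into $k$ and $\ell$ qubits. Let $\bar V:=(V_\theta+V_{\theta'})/2$. Then $\|\bar V-U_0\|_\infty\le t\sqrt q$ and
$$
V_\theta V_\theta^*-V_{\theta'}V_{\theta'}^*=\pm2\tau_\alpha(U_\alpha\bar V^*+\bar VU_\alpha^*).
$$
It follows that
$$
|e_s^*(\rho_\theta-\rho_{\theta'})e_s|\le\frac{2\tau_\alpha}q\,|f_x^*e''|\Bigl(|e'^*Be'|\,|f_0^*e''|+t\sqrt q\Bigr). \tag{3.6}
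$$

We need two lower bounds on $e_s^*\rho_{\theta'}e_s$. For every $s$ it is at least $5^{-n}/2$, because $(1-3^{-1/2})/2>1/5$. If $f_0^*e''\ne0$, then $|f_0^*e''|\ge2^{-\ell/2}$, and (3.5) gives $|V_{\theta'}^*e_s|\ge|f_0^*e''|/2$. In that case $e_s^*\rho_{\theta'}e_s\ge|f_0^*e''|^2/(16q)$.

Applying the latter bound to the first term of (3.6) and the former to the second term, we get
$$
\sum_s\frac{(p_{\rho_\theta}(s)-p_{\rho_{\theta'}}(s))^2}{p_{\rho_{\theta'}}(s)}
\le\frac{8\tau_\alpha^2}{q^23^n}\sum_s|f_x^*e''|^2\Bigl(16q\,|e'^*Be'|^2\,\mathbf 1\{f_0^*e''\ne0\}+2q\,5^nt^2\Bigr).
$$
The sums factor over the qubits, and
$$
3^{-k}\sum_{e'}|e'^*Be'|^2=q3^{-|B|},\qquad
3^{-\ell}\sum_{e''}|f_x^*e''|^2\,\mathbf 1\{f_0^*e''\ne0\}=(2/3)^{|x|}.
$$
Also $3^{-n}\sum_s|f_x^*e''|^2=q$. In view of (3.5),
$$
\sum_s\frac{(p_{\rho_\theta}(s)-p_{\rho_{\theta'}}(s))^2}{p_{\rho_{\theta'}}(s)}
\le8\tau_\alpha^2\Bigl(\frac{16}{\gamma_\alpha}+2\cdot5^nt^2\Bigr)\le\frac1N. \tag{3.7}
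$$

Now fix the design. A cyclic permutation of $\sigma_1,\sigma_2,\sigma_3$ on any qubit is induced by a unitary matrix, which preserves both $\mathcal S_{r,d}(\lambda)$ and the loss. Thus shifting all $N$ settings by the same $h\in\mathbb Z_3^n$ leaves the minimax risk unchanged.

Take $h$ uniformly at random, so that each individual setting is uniform. The Kullback–Leibler divergence is additive over copies and is bounded by the $\chi^2$-divergence. By (3.7), the divergence between the laws $\mathbb P^h_\theta$ and $\mathbb P^h_{\theta'}$ of the data has mean at most $1$. Pinsker's and Jensen's inequalities then give
$$
\mathbb E_h\operatorname{TV}(\mathbb P^h_\theta,\mathbb P^h_{\theta'})\le2^{-1/2}.
$$

The matrices $U_\alpha U_0^*/\sqrt q$ are orthonormal. The coefficient of $\rho_\theta$ along the $\alpha$-th one is a known constant plus $\theta_\alpha\mu_\alpha$, where
$$
\mu_\alpha=\frac{\tau_\alpha}{2\sqrt q\,(1+t^2)}\ge\frac{\tau_\alpha}{4\sqrt q}.
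$$
Since $|z-\mu_\alpha|^2+|z+\mu_\alpha|^2\ge2\mu_\alpha^2$, any estimate of this coefficient has mean squared error at least $\mu_\alpha^2(1-\operatorname{TV}(\mathbb P_\theta^h,\mathbb P_{\theta'}^h))$ on average over the pair $\theta,\theta'$. Average over $\theta$ and $h$ and sum over $\alpha$ to obtain
$$
\mathcal R_2(N,r,\lambda)\ge(1-2^{-1/2})\frac{t^2}{16q}\gtrsim\frac{5^k(5/2)^\ell}N\gtrsim\frac{r(5/2)^n}N.
$$

This also proves the claim for $p<2$. For $p>2$, replace an estimator by a nearest point of the compact set $\mathcal S_{r,d}(\lambda)$ in the $p$-norm, which at most doubles its error. The new error $\Delta$ has rank at most $2r$, so $\|\Delta\|_2^2\le(2r)^{1-2/p}\|\Delta\|_p^2$. The claim follows from the case $p=2$. ∎

## 4. Proof of Theorem 4

We begin with a biased inversion formula for one qubit. For a unit vector $u\in\mathbb R^3$ and $s=(b,o)\in\Sigma$, define
$$
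\sigma_b^u:=\sigma_b-u_b\,(u\cdot\sigma),\qquad D_s^u:=I+\tfrac32\,o\,\sigma_b^u.
$$
Note that $(\sigma_b^u)^2=(1-u_b^2)I$, $\|D_s^u\|_\infty\le5/2$ and $\|D_s\|_\infty=2$. Once a qubit has been singled out, a $2\times2$ matrix is understood to act on that qubit.

**Proposition 2.**

1. *For all $\Delta\in\mathbb M_{2^m}$,*
$$
\frac13\sum_{s\in\Sigma}D_s\otimes\Delta_s=\Delta,\qquad
\frac13\sum_{s\in\Sigma}D_s^u\otimes\Delta_s=\Delta+\frac12\sum_{b=1}^3\sigma_b\Delta\sigma_b^u .
$$

2. *Let $x\in\mathbb C^{2^m}$, and suppose that $(x^*\sigma_bx)_{b=1}^3$ is a multiple of $u$. Then $x^*\sigma_b^ux=0$ for all $b$, and*
$$
\sum_{s\in\Sigma}p_\omega(s)\,|D_s^ux|^2=\frac52|x|^2\quad\text{for all }\omega\in\mathcal S_2 .
$$

*Proof.* By linearity, the first claim reduces to $m=1$, where its first identity is (2.1). For the second identity, write $\Delta=(\delta_0I+\delta\cdot\sigma)/2$. Then
$$
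\sum_b\sigma_b\Delta\sigma_b^u=\sum_b\sigma_b\Delta\sigma_b-(u\cdot\sigma)\Delta(u\cdot\sigma)=\delta_0I-(\delta\cdot u)(u\cdot\sigma),
$$
and both sides of the identity equal $\delta_0I+\frac12\sum_b\delta_b\sigma_b^u$.

In the second claim, $x^*\sigma_b^ux=0$ follows from the definition of $\sigma_b^u$. Hence
$$
|D^u_{(b,o)}x|^2=\Bigl(1+\frac94(1-u_b^2)\Bigr)|x|^2.
$$
Under any $p_\omega$ the index $b$ is uniform, so the mean of $1-u_b^2$ is $2/3$. ∎

The second moment is thus reduced from $3$ to $5/2$, at the price of a bias that involves $\Delta\sigma_b^ux$. If the vectors $\sigma_b^ux$ were orthogonal to $L$, then for $\Delta\in\mathcal T(L)$ this bias would lie in a known space of dimension at most $3r$, and it could be estimated cheaply. The next lemma provides approximate orthogonality for some qubit, after the vector has been split into suitable pieces.

For $m>r$, denote
$$
\eta:=\frac rm,\qquad\kappa=\kappa_m:=\eta\log(1+1/\eta).
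$$
Then $\eta\log2\le\kappa\le1$.

**Lemma 3.** *Let $m>r$, let $A$ be a $2^m\times r$ matrix with orthonormal columns, and let $v\in\mathbb C^{2^m}$ be a unit vector. There exist a qubit and mutually orthogonal projections $\Pi_j$, acting only on the other qubits and summing to $I$, with the following property. Put $v_j:=\Pi_jv$, let $Q$ be the orthogonal projection onto the span of the $v_j$, and let*
$$
\Gamma:=A^*(I-Q)A+\eta I .
$$
*Then, for any $2\times2$ matrices $B_j$ acting on the chosen qubit,*
$$
\Bigl|\Gamma^{-1/2}A^*(I-Q)\sum_jB_jv_j\Bigr|\le3\sqrt\kappa\,\max_j\|B_j\|_\infty . \tag{4.1}
$$

*Proof.* Write $\sigma_b^{(i)}$ for $\sigma_b$ acting on qubit $i$. We choose $b_1,\dots,b_m\in\{1,2,3\}$ successively. Given $b_1,\dots,b_{i-1}$, define
$$
\Pi_j:=\prod_{l<i}\frac{I+j_l\sigma_{b_l}^{(l)}}2,\qquad v_j:=\Pi_jv,\qquad j\in\{-1,1\}^{i-1}.
$$
Let $F_i$ be the span of these vectors $v_j$, and put $\Gamma_i:=A^*(I-P_{F_i})A+\eta I$. For $v_j\ne0$, let $\beta_{j,b}:=v_j^*\sigma_b^{(i)}v_j/|v_j|^2$. Define
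$$
E_{i,b}:=\operatorname{span}\{(\sigma_b^{(i)}-\beta_{j,b}I)v_j:\ v_j\ne0\},\qquad
\zeta_{i,b}:=\operatorname{tr}\bigl(\Gamma_i^{-1}A^*P_{E_{i,b}}A\bigr).
$$
Let $b_i$ maximize $\zeta_{i,b}$ over $b$.

Since $\sigma_b^{(i)}$ commutes with the $\Pi_j$, vectors belonging to different indices $j$ are orthogonal. By the choice of $\beta_{j,b}$, we therefore have $E_{i,b}\perp F_i$. Moreover, $F_{i+1}$ is spanned by the vectors $(I\pm\sigma_{b_i}^{(i)})v_j$, so $F_{i+1}=F_i\oplus E_{i,b_i}$. Hence
$$
\Gamma_{i+1}=\Gamma_i-A^*P_{E_{i,b_i}}A.
$$
Concavity of the log-determinant gives
$$
\log\det\Gamma_{i+1}\le\log\det\Gamma_i-\zeta_{i,b_i}.
$$
All the matrices $\Gamma_1,\dots,\Gamma_{m+1}$ lie between $\eta I$ and $(1+\eta)I$. It follows that
$$
\sum_{i=1}^m\zeta_{i,b_i}\le r\log(1+1/\eta)=m\kappa .
$$

Choose $i$ with $\max_b\zeta_{i,b}\le\kappa$, and use the projections $\Pi_j$ of that stage. Then $Q=P_{F_i}$ and $\Gamma=\Gamma_i$. Since $\zeta_{i,b}=\|\Gamma^{-1/2}A^*P_{E_{i,b}}\|_2^2$, we have
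$$
|\Gamma^{-1/2}A^*x|\le\sqrt\kappa\,|x|,\qquad x\in E_{i,b},\quad b=1,2,3. \tag{4.2}
$$

Finally, expand $B_j=c_{j,0}I+\sum_bc_{j,b}\sigma_b$, where $|c_{j,b}|\le\|B_j\|_\infty$. Then
$$
(I-Q)\sum_jB_jv_j=\sum_{b=1}^3\ \sum_{j:\,v_j\neq0}c_{j,b}(\sigma_b^{(i)}-\beta_{j,b}I)v_j .
$$
The inner sum belongs to $E_{i,b}$. Its terms are orthogonal and $|(\sigma_b^{(i)}-\beta_{j,b}I)v_j|\le|v_j|$, so its norm is at most $\max_j\|B_j\|_\infty$. Now (4.2) implies (4.1). ∎

We next turn approximate orthogonality into exact orthogonality. The correction has size $\sqrt\kappa$, but it is chosen so that it changes the second moment only by $O(\kappa)$.

**Lemma 4.** *Let $m>r$, let $L\subset\mathbb C^{2^m}$ have dimension at most $r$, and let $|v|=1$. There exist a qubit, vectors $y_s\in\mathbb C^{2^m}$ for $s\in\Sigma$, and vectors $z_1,z_2,z_3\in L^\perp$ with $|z_b|\le4$, such that*
$$
\frac13\sum_{s\in\Sigma}(I\otimes\Delta_s)y_s=\Delta v+\sum_{b=1}^3\sigma_b\Delta z_b\quad\text{for all }\Delta\in\mathbb M_{2^m}, \tag{4.3}
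$$
$$
\sum_{s\in\Sigma}p_\omega(s)|y_s|^2\le\frac52+534\kappa\quad\text{for all }\omega\in\mathcal S_2. \tag{4.4}
$$

*Proof.* Enlarging $L$ if necessary, assume that $\dim L=r$. Let the columns of $A$ be an orthonormal basis of $L$. Take the qubit and $v_j,Q,\Gamma$ from Lemma 3. For each $j$, choose a unit vector $u_j\in\mathbb R^3$ of which $(v_j^*\sigma_bv_j)_{b=1}^3$ is a multiple. For $b=1,2,3$, set
$$
x_b:=\frac12\sum_j\sigma_b^{u_j}v_j,\qquad
h_b:=\Gamma^{-1}A^*x_b,\qquad
w_b:=(I-Q)Ah_b+\eta Ah_b .
$$
Define
$$
z_b:=x_b-w_b,\qquad y_s:=\sum_jD_s^{u_j}v_j-\sum_{b=1}^3\sigma_bD_sw_b .
$$

Since $A^*w_b=\Gamma h_b=A^*x_b$, we have $z_b\in L^\perp$. By the first part of Proposition 2, the first sum in $y_s$ contributes $\Delta v+\sum_b\sigma_b\Delta x_b$ to the left side of (4.3). The second sum contributes $-\sum_b\sigma_b\Delta w_b$. This proves (4.3).

By the second part of Proposition 2, $Qx_b=0$. Therefore (4.1) gives
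$$
|(I-Q)Ah_b|^2+\eta|h_b|^2=|\Gamma^{1/2}h_b|^2=|\Gamma^{-1/2}A^*x_b|^2\le\frac94\kappa . \tag{4.5}
$$
In particular, $|w_b|\le3\sqrt\kappa$ and $|z_b|\le\frac12+3\sqrt\kappa\le4$.

Let $x=\sum_jB_jv_j$ with $\|B_j\|_\infty\le1$, so that $|x|\le1$. By (4.1) and (4.5),
$$
|x^*w_b|\le|\Gamma^{-1/2}A^*(I-Q)x|\,|\Gamma^{1/2}h_b|+\eta|h_b|
\le\frac92\kappa+\frac32\sqrt{\eta\kappa}\le7\kappa. \tag{4.6}
$$

Now expand
$$
|y_s|^2=\sum_j|D_s^{u_j}v_j|^2
-2\operatorname{Re}\sum_{b=1}^3\Bigl(\sum_jD_s\sigma_bD_s^{u_j}v_j\Bigr)^*w_b
+\Bigl|\sum_{b=1}^3\sigma_bD_sw_b\Bigr|^2 .
$$
By Proposition 2, the first term has mean $5/2$ under $p_\omega$. Since $\|D_s\sigma_bD_s^{u_j}\|_\infty\le5$, bound (4.6) shows that the second term is at most $210\kappa$. The last term is at most $(18\sqrt\kappa)^2=324\kappa$. This proves (4.4). ∎

*Proof of Theorem 4.* Fix $r$. By induction on $m$, we construct numbers $a_m$ such that (3.1) and (3.2) can be satisfied on $m$ qubits, for all $L$ and $v$, with $a_m$ in place of $a$. For $m\le r$, take $g(s)=D_sv$ and $a_m=3^m$. This is valid by (2.1) and Lemma 1.

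Let $m>r$. By scaling, assume that $|v|=1$. Apply Lemma 4 and write the chosen qubit first. For $s\in\Sigma$, put
$$
L_s:=(e_s^*\otimes I)L,\qquad y_s=f_0\otimes y_{s,0}+f_1\otimes y_{s,1},
$$
where $f_0,f_1$ is the standard basis of $\mathbb C^2$. Clearly, $\dim L_s\le r$. The map $e_s\otimes I$ sends $L_s^\perp$ into $L^\perp$, so
$$
\Delta\in\mathcal T(L)\quad\Longrightarrow\quad\Delta_s\in\mathcal T(L_s). \tag{4.7}
$$
For $(s,t)\in\Sigma\times\Sigma^{m-1}$, define
$$
g'(s,t):=\sum_{k=0}^1f_k\otimes g_{L_s,y_{s,k}}(t),\qquad
g''(s,t):=\sum_{b=1}^3\sigma_bP_LD_{(s,t)}z_b,\qquad
g:=g'-g''. \tag{4.8}
$$

Let $\Delta\in\mathcal T(L)$. By (2.2), (4.7), the induction hypothesis and (4.3),
$$
\sum_{s,t}p_\Delta(s,t)g'(s,t)=\frac13\sum_s(I\otimes\Delta_s)y_s=\Delta v+\sum_b\sigma_b\Delta z_b .
$$
By (2.1), the corresponding sum for $g''$ is $\sum_b\sigma_bP_L\Delta z_b$. Since $z_b\in L^\perp$ and $\Delta\in\mathcal T(L)$, we have $P_L\Delta z_b=\Delta z_b$. Thus $g$ satisfies (3.1).

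Let $\omega$ be any state, and let $\omega'$ be its reduced state on the chosen qubit. Conditioning on $s$ and using (4.4), we get
$$
\sum_{s,t}p_\omega(s,t)|g'(s,t)|^2\le a_{m-1}\sum_sp_{\omega'}(s)|y_s|^2\le\Bigl(\frac52+534\kappa_m\Bigr)a_{m-1}.
$$
If $(\phi_l)$ is an orthonormal basis of $L$, then
$$
|P_LD_{(s,t)}z_b|^2=\sum_l|\operatorname{tr}(D_{(s,t)}z_b\phi_l^*)|^2.
$$
By Lemma 1, the mean of this quantity under $p_\omega$ is at most $16r2^m$. The triangle inequality in $L_2(p_\omega)$ now shows that (3.2) holds with
$$
\sqrt{a_m}:=\Bigl(\frac52+534\kappa_m\Bigr)^{1/2}\sqrt{a_{m-1}}+12\sqrt{r2^m}.
$$

It remains to solve this recursion. The numbers $\bar a_m:=(2/5)^{m/2}\sqrt{a_m}$ satisfy $\bar a_m\le(6/5)^{r/2}$ for $m\le r$, and
$$
\bar a_m\le e^{107\kappa_m}\bar a_{m-1}+12\sqrt r\,(4/5)^{m/2},\qquad m>r.
$$
For $n>r$, we also have
$$
\sum_{m=r+1}^n\kappa_m\le r\log(1+n/r)\sum_{m=r+1}^n\frac1m\le r\log^2(2+n/r).
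$$
Therefore, for all $n$,
$$
\bar a_n\lesssim\bigl((6/5)^{r/2}+\sqrt r\bigr)\exp\{107\,r\log^2(2+n/r)\},
$$
which proves the theorem for a sufficiently large $C_0$. ∎

## 5. Comments on computation and on the remaining cases

The construction of Section 4 is explicit. A call on $m$ qubits performs the selection of Lemma 3 in $\mathrm{poly}(m,r)2^m$ arithmetic operations and makes twelve calls on $m-1$ qubits. Tabulating the function (4.8), which has $6^m$ values in $\mathbb C^{2^m}$, takes $\mathrm{poly}(m,r)12^m$ further operations. There are $12^{n-m}$ calls on $m$ qubits, so all the functions $g_{L,v_k}$ can be tabulated in $\mathrm{poly}(n,r)12^n$ operations. Computing $L$ and $\pi(\tilde Z)$ takes two eigendecompositions and one projection onto a simplex [18]. Thus $\tilde\rho$ is obtained from the table of $6^n$ outcome counts in $\mathrm{poly}(n,r)\,d^{\log_212}$ operations, with no likelihood maximization.

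Three questions remain.

1. For ranks between order $n$ and order $2^n$, Theorem 2 applies, but Theorem 1 need not improve on (2.4).
2. We do not know whether $K_{n,r}$ can be replaced by a factor that depends only on $r$.
3. Suppose $\rho$ has a nonzero eigenvalue too small for its eigenvector to be located from the first sample. Then the matrix $X$ in (3.3) is no longer of second order, and our bound on the bias is insufficient. For the risk over all of $\mathcal S_{r,d}$, with no condition on the eigenvalues, Theorem 2 and (2.4) place the base between $5/2$ and $3$. By Theorem 1, a base larger than $5/2$ for $r=o(n)$ could only come from states with a nonzero eigenvalue below $n3^n/\sqrt N$.

## References

[1] A. Acharya, T. Kypraios and M. Guţă. Statistically efficient tomography of low rank states with incomplete measurements. *New Journal of Physics*, 18:043018, 2016.

[2] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu. Pauli measurements are near-optimal for single-qubit tomography. arXiv preprint, 2025.

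[3] P. Alquier, C. Butucea, M. Hebiri, K. Meziani and T. Morimae. Rank penalized estimation of a quantum system. *Physical Review A*, 88:032113, 2013.

[4] F. G. S. L. Brandão and A. W. Harrow. Product-state approximations to quantum states. *Communications in Mathematical Physics*, 342:47–80, 2016.

[5] C. Butucea, M. Guţă and T. Kypraios. Spectral thresholding quantum tomography for low rank states. *New Journal of Physics*, 17:113050, 2015. Corrigendum, 2016.

[6] A. Caprotti, J. Morris and B. Dakić. Post-processing optimization and optimal bounds for non-adaptive shadow tomography. arXiv:2601.16266, 2026.

[7] G. M. D'Ariano and P. Perinotti. Optimal data processing for quantum measurements. *Physical Review Letters*, 98:020403, 2007.

[8] S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal. Nearly time-optimal pure state tomography with Pauli measurements. arXiv:2601.04444, 2026.

[9] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp. Fast state tomography with optimal error bounds. *Journal of Physics A*, 53:204001, 2020.

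[10] H. Häffner et al. Scalable multiparticle entanglement of trapped ions. *Nature*, 438:643–646, 2005.

[11] H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16:1050–1057, 2020.

[12] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10:154–166, 1982.

[13] T. T. Mai and P. Alquier. Pseudo-Bayesian quantum tomography with rank-adaptation. *Journal of Statistical Planning and Inference*, 184:62–76, 2017.

[14] A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.

[15] X.-L. Qi and D. Ranard. Emergent classicality in general multipartite states and channels. *Quantum*, 5:555, 2021.

[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

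[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[18] D. Xia and V. Koltchinskii. Estimation of low rank density matrices: bounds in Schatten norms and other distances. arXiv:1604.04600, 2016.

[19] N. Yu. Sample efficient tomography via Pauli measurements. arXiv:2009.04610, 2020.
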